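# Slow Convergence to Optimal Transport Plans along Min-Max Gradient Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for the min-max gradient flow of Conger, Hoffmann, Baptista and Mazumdar, with quadratic cost and two standard Gaussian marginals on the line. We construct smooth, strictly positive initial couplings from which the energy eventually stays above any prescribed function tending to zero. Even a coupling arbitrarily close to the independent one in relative entropy can keep the energy above $t^{-1-o(1)}$. Both bounds hold for all weak solutions and all minimizing movements, under every continuous nondecreasing penalty weight that starts at $8$ or more. For minimizing movements the exponent is sharp: with equal strongly log-concave marginals on the line, finite initial entropy gives energy $O(1/t)$, under a constant weight or the min-max update. In particular, the exponential convergence stated in that paper fails, and assuming smoothness, positivity and finite entropy does not restore it.

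**Keywords.** optimal transport, Wasserstein gradient flow, min-max, lower bounds

## 1 Introduction

One way to compute an optimal transport (OT) plan between $\mu$ and $\nu$ is to replace the marginal constraints by a penalty and run gradient descent on the joint law. For $c(x,y)=|x-y|^2$ the energy is

$$E(\rho,\Lambda)=\mathcal C(\rho)+\Lambda D(\rho),\qquad \mathcal C(\rho)=\iint c\,\mathrm d\rho,\qquad D(\rho)=\mathrm{KL}(\rho_1\,|\,\mu)+\mathrm{KL}(\rho_2\,|\,\nu),$$

where $\rho_1,\rho_2$ are the marginals of $\rho$. Liu, Sun and Zha [10] introduced the Wasserstein gradient flow of $E(\cdot,\Lambda)$ and left its displacement convexity and convergence open. Conger, Hoffmann, Baptista and Mazumdar [7] added a second player who raises $\Lambda$ by gradient ascent. We ask what convergence rate such a flow can guarantee.

For fixed $\Lambda$ and $\lambda$-strongly log-concave inputs, [7, Theorems 3.2–3.3] state that $E$ is displacement convex and that the flow converges at rate $e^{-\Lambda\lambda t}$. These statements do not hold. The proof of [7, Lemma 3.1] treats the projection of an optimal coupling of two joint laws as an optimal coupling of their marginals, and Section 4 gives a short Gaussian counterexample. That example still converges exponentially, so it leaves open whether exponential convergence survives, with another exponent, for regular initial data.

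Related works impose the marginals exactly. The scheme of Angenent, Haker and Tannenbaum [2] and its relaxation to plans have suboptimal stationary states [4]. Conforti, Lacker and Pal [6] observe that every bijective Monge coupling is stationary for their dynamics without noise, and that the set of couplings is not geodesically convex. Sadr, Mohajerin Esfahani and Gorji [13] analyze the noiseless dynamics for Gaussian data and leave general convergence open. The stationary states above are singular measures, so they do not rule out a rate for positive densities. The convergence theorems of [4, 6] require diffusion and concern entropic OT.

**Contributions:** Let $\mu=\nu=\gamma$ be the standard Gaussian on $\mathbb R$, so that $\min E=0$, and let the weight be nondecreasing with $\Lambda(0)\ge8$. Our main result, Theorem 3.5, shows that no rate holds for all smooth positive initial couplings. It also gives a smooth positive coupling, with arbitrarily small entropy relative to $\gamma\otimes\gamma$, for which

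$$E(\rho(t),\Lambda(t))\ \ge\ t^{-1}\exp\big(-C(\log t)^{2/3}\big)\qquad\text{for all large }t.$$

The same initial coupling works for all such weights, including those generated by the min-max dynamics.

For minimizing movements with finite initial entropy and equal strongly log-concave marginals, we prove two complementary bounds. On the line, $E=O(1/t)$ under a constant weight or the min-max update (Theorem 3.6). In every dimension, $E$ is at least a constant multiple of $e^{-8t}$, however large the weight (Theorem 3.7). In the Gaussian model with constant $\Lambda\ge 8$, the best rate among these solutions is therefore $e^{-8t}$ and the worst is $t^{-1+o(1)}$.

The slow couplings are built by reversing the order of the optimal plan on intervals. A reversed interval of mass $\ell$ is an unstable equilibrium for the ranks of the particles. If it is blurred at scale $e^{-N}$, it survives for a time of roughly $N$. It contributes roughly $\ell$ to the energy and $\ell N$ to the entropy, so finite entropy allows lifetimes close to $1/\ell$. Using many saddles to delay gradient descent is familiar in finite dimensions [8]. Here the intervals interact through the marginals, and the main task is to show that the collapse of one interval does not set off the others.

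## 2 Problem Setup

### 2.1 Notation

We write $\mathcal W$ for the quadratic Wasserstein distance on $\mathcal P_2$, $\Gamma(\mu,\nu)$ for the set of couplings, and $\Phi$ for the distribution function of $\gamma$. Measures are identified with their densities. The letter $C$ denotes an absolute constant that may change between occurrences.

Two real random variables are *comonotone* if they are nondecreasing functions of a common random variable. Given the marginals, the comonotone coupling minimizes $\mathbb E\Psi(X-Y)$ for every convex $\Psi$. It is the only minimizer for $\Psi(z)=z^2$.

For a probability density $p$ on $\mathbb R$, let $\mathcal I(p)=\int|p'|^2/p$. Cauchy–Schwarz, applied to $p'$ and to $(\sqrt p)'$, gives for $h>0$

$$\|p\|_\infty\le\mathcal I(p)^{1/2},\qquad |p(x+h)-p(x)|\le\mathcal I(p)^{3/4}h^{1/2},\qquad p(x)\le\frac2h\int_x^{x+h}p+\frac h2\,\mathcal I(p).\tag{2.1}$$

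### 2.2 Displacement Convexity

Let $\mu=e^{-P}$ on $\mathbb R^d$, with $P$ smooth and $\nabla^2P\succeq\lambda \mathrm I$ for some $\lambda>0$. Let $S_s$ be the semigroup of $\mathrm dZ=-\nabla P(Z)\,\mathrm ds+\sqrt2\,\mathrm dB$, acting on laws. Displacement convexity of $\mathrm{KL}(\cdot\,|\,\mu)$ gives, for $p,q\in\mathcal P_2$ [1, Chapter 11],

$$\mathcal W(S_sp,S_sq)\le e^{-\lambda s}\mathcal W(p,q),\qquad \mathrm{KL}(S_sp\,|\,\mu)\le e^{-2\lambda s}\mathrm{KL}(p\,|\,\mu),\tag{2.2}$$

$$\mathcal W(S_sp,q)^2-\mathcal W(p,q)^2\le2s\big(\mathrm{KL}(q\,|\,\mu)-\mathrm{KL}(S_sp\,|\,\mu)\big).\tag{2.3}$$

When $\nu=\mu$, the OT plan $\rho^*=(\mathrm{id},\mathrm{id})_\#\mu$ is also the unique minimizer of every $E(\cdot,\Lambda)$, and

$$\tfrac12\,\mathcal C(\rho)\le\mathcal W(\rho,\rho^*)^2\le\Big(1+\frac4{\lambda\Lambda}\Big)E(\rho,\Lambda).\tag{2.4}$$

The first inequality measures the distance to the diagonal. The second follows from $\mathcal W(\rho,\rho^*)\le\mathcal C(\rho)^{1/2}+\sqrt2\,\mathcal W(\rho_1,\mu)$ and Talagrand's inequality [12]. We bound $\mathcal C$ from below and $E$ from above, so our estimates also apply to $\mathcal W(\rho,\rho^*)^2$.

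### 2.3 Gradient Flow

A *schedule* is a continuous nondecreasing function $\Lambda:[0,\infty)\to(0,\infty)$. We study

$$\partial_t\rho=\operatorname{div}\Big(\rho\,\nabla\Big[c+\Lambda(t)\log\frac{\rho_1}{\mu}+\Lambda(t)\log\frac{\rho_2}{\nu}\Big]\Big),\qquad\rho(0)=\rho^0.\tag{2.5}$$

A constant schedule gives the flow of [10]. After rescaling time by the timescale ratio $\beta>0$, the min-max dynamics of [7] are (2.5) together with

$$\dot\Lambda=\beta D(\rho).\tag{2.6}$$

**Definition 2.1 (Solutions).** A *weak solution* is a $\mathcal W$-continuous curve that solves (2.5) in distributions and whose marginals have relative Fisher information in $L^1_{\rm loc}([0,\infty))$. A *minimizing movement* is a narrow limit at every time, along some sequence $\tau\to0$, of the piecewise constant interpolants of the scheme [9]

$$\rho^{k+1}\in\operatorname*{argmin}_{\rho\in\mathcal P_2}\Big\{E(\rho,\Lambda_{k+1})+\frac1{2\tau}\mathcal W(\rho,\rho^k)^2\Big\}.\tag{2.7}$$

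Here $\Lambda(0)=\Lambda_0\le\Lambda_1\le\cdots$, and the interpolants of these weights converge to $\Lambda$ locally uniformly. By a *solution* we mean a curve of either kind.

Testing (2.7) with $\rho^k$ gives

$$\frac{E(\rho^{k+1},\Lambda_{k+1})}{\Lambda_{k+1}}+\frac{\mathcal W(\rho^{k+1},\rho^k)^2}{2\tau\Lambda_{k+1}}\le\frac{E(\rho^k,\Lambda_k)}{\Lambda_k}.\tag{2.8}$$

Hence $\sum_k\mathcal W(\rho^{k+1},\rho^k)^2=O(\tau)$ on bounded time intervals. By the usual compactness argument [1, Section 3.3], minimizing movements exist for every schedule and every initial datum of finite energy. We do not know that they are weak solutions, so we prove the slow-convergence bounds for both notions.

## 3 Results

Sections 3.1–3.3 use the first assumption below, and Sections 3.4–3.5 use the second.

**Assumption 1 (Gaussian inputs).** We have $d=1$, $\mu=\nu=\gamma$, $\rho^0\in\Gamma(\gamma,\gamma)$ and $\Lambda(0)\ge8$.

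**Assumption 2 (Log-concave inputs).** We have $\mu=\nu=e^{-P}$ as in Section 2.2, and $H_0:=\mathrm{KL}(\rho^0\,|\,\mu\otimes\mu)<\infty$.

### 3.1 Evolution of the Ranks

Let $(X,Y)\sim\rho(t)$, and let $F_i$ and $Q_i$ be the distribution and quantile functions of $\rho_i(t)$. The *ranks* are $U=F_1(X)$ and $V=F_2(Y)$. The weight $\Lambda$ cancels from their equations of motion.

For $I=[u_-,u_+]\subset(0,1)$, let $f_I(u)$ be the point of $I$ nearest to $u$, minus the midpoint of $I$. Set

$$w=f_I(U)+f_I(V),\qquad G=\mathbb E\big[w^2;\,U\in I\text{ or }V\in I\big],\qquad M_i=\sup\{\rho_i(x):F_i(x)\in I\},$$

$$\sigma_1^2=\mathbb E\big[\operatorname{Var}(Y|X);\,U\in I\big],\qquad\sigma_2^2=\mathbb E\big[\operatorname{Var}(X|Y);\,V\in I\big].$$

Thus $G=0$ when the coupling exactly reverses the order on $I$.

**Lemma 3.1 (Rank estimates).** *Under Assumption 1, every solution has the following properties.*

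*(a) The marginals have densities at all times, $\mathcal I(\rho_i)$ is locally integrable in time, and*

$$\partial_t\rho_i=\Lambda\,\partial_x(\partial_x\rho_i+x\rho_i)-\partial_x(b_i\rho_i),\tag{3.1}$$

*where $b_1(t,X)=2\mathbb E[Y-X|X]$ and $b_2(t,Y)=2\mathbb E[X-Y|Y]$.*

*(b) For all $u,v$, the probability $\mathbb P(U>u,V>v)$ is nondecreasing in time.*

*(c) For every $I$ and $t$,*

$$\mathbb Ew^2(t)\le\mathbb Ew^2(0)+16\int_0^t(M_1\sigma_1+M_2\sigma_2)\sqrt G\,\mathrm ds.$$

*Proof.* For (b), it suffices to show that $\mathbb Ef(U)g(V)$ is nondecreasing for all nondecreasing Lipschitz $f,g$.

*Weak solutions.* Integrating out one variable gives (3.1). By the chain rule for relative entropy [1, Corollary 2.4.10 and Chapter 10], $\mathrm{KL}(\rho_i\,|\,\gamma)$ is finite at all times. This proves (a).

Let $v_1$ be the $x$-component of the velocity in (2.5), and let $\bar v_1=\mathbb E[v_1|X]$. Then

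$$v_1-\bar v_1=2(Y-\mathbb E[Y|X]),\qquad\partial_tF_1=-\rho_1\bar v_1,\qquad\partial_xF_1=\rho_1.$$

Locally in time, $\partial_tF_1\in L^2_tL^1_x$, and $\rho_1\in L^2_tC_0(\mathbb R)$ by (2.1). The same holds for $F_2$. For $f,g\in C^1$, we test (2.5) with $f(F_1)g(F_2)$ after mollifying $F_1$ and $F_2$. The mollified derivatives converge in the two spaces just named. They are paired with $\rho_i\in L^2_tL^\infty_x$ and with a velocity in $L^2(\rho\,\mathrm dt)$, respectively, so we may pass to the limit:

$$\frac{\mathrm d}{\mathrm dt}\mathbb Ef(U)g(V)=2\mathbb E\big[f'(U)\rho_1(X)\operatorname{Cov}(Y,g(V)|X)\big]+2\mathbb E\big[g'(V)\rho_2(Y)\operatorname{Cov}(X,f(U)|Y)\big].$$

The identity extends to Lipschitz $f,g$ because the ranks are uniform. Covariances of comonotone variables are nonnegative, which proves (b).

For (c), take $f=g=f_I$. The quantities $\mathbb Ef_I(U)^2$ and $\mathbb Ef_I(V)^2$ are constant in time, and $\operatorname{Cov}(Y,f_I(V)|X)=\operatorname{Cov}(Y,w|X)$. Cauchy–Schwarz gives (c), with $4$ in place of $16$.

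*Minimizing movements.* We work on a bounded time interval. Let $(X,Y)\sim\rho^k$ and $(X',Y')\sim\rho^{k+1}$ be optimally coupled, with ranks $U,V$ and $U',V'$. By (2.8), $D(\rho^k)$ and the second moments are bounded. In particular, all marginals and their limits have densities.

*Step 1: the marginals.* Let $\psi\in C^1$ have bounded derivative. Perturbing $X'$ to $X'+\epsilon\psi(X')$ in (2.7) gives

$$\mathbb E[\psi(X')(X'-X)]=\tau\,\mathbb E\big[2\psi(X')(Y'-X')+\Lambda_{k+1}(\psi'(X')-X'\psi(X'))\big].\tag{3.2}$$

By duality, $\mathcal I(\rho_1^{k+1})^{1/2}=O(1+\|X'-X\|_2/\tau)$. The same holds for the second marginal, so

$$\textstyle\sum_k\tau\,\mathcal I(\rho_i^k)=O(1).\tag{3.3}$$

Take $\psi=\varphi'$ with $\varphi\in C_c^\infty$ and sum over $k$. The Taylor errors total $O(\tau)$, and the limit is (3.1). Lower semicontinuity in (3.3) completes (a).

We also need fourth moments. Let $\varphi$ be even, with $\varphi(0)=0$ and $\varphi''=\min(x^2,R)$. Then $x\varphi'\ge x^2\varphi''/3$, so $\varphi''-x\varphi'\le1$. Add (3.2) for $\psi=\varphi'$ to its counterpart for $Y'$. The cost terms have a nonpositive sum because $\varphi'$ is increasing. By convexity, $\mathbb E[\varphi(X)+\varphi(Y)]$ increases by at most $2\tau\Lambda_{k+1}$ per step. Letting $R\to\infty$ bounds the fourth moments. At each time the interpolants therefore converge in $\mathcal W$, and their marginal distribution functions converge uniformly.

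*Step 2: each step sorts the particles.* Keep $X,Y,Y'$ and the law of $X'$ fixed. The quantity minimized in (2.7) then depends on $X'$ only through $-\tau^{-1}\mathbb E[X'\Xi]$, where $\Xi=X+2\tau Y'$. Hence $X'$ and $\Xi$ are comonotone.

Let $\theta\in C^1$ satisfy $4\tau|\theta'|\le1$, and define $\zeta$ by $X+\zeta=(\mathrm{id}+2\tau\theta)^{-1}(\Xi)$. For nondecreasing Lipschitz $f$, the variable $Z=f(F_1(X+\zeta))$ is comonotone with $f(U')$. Since $f(U')$ and $f(U)$ have the same law, $\|f(U')-Z\|_2\le\|f(U)-Z\|_2$. Thus

$$\|f(U')-f(U)\|_2\le2\|f(F_1(X+\zeta))-f(F_1(X))\|_2,\qquad|\zeta|\le4\tau|Y'-\theta(X)|.\tag{3.4}$$

Taking $f=\mathrm{id}$ and $\theta=0$, and using (2.1), (3.3) and symmetry, we obtain

$$\textstyle\sum_k\big(\|U'-U\|_2^2+\|V'-V\|_2^2\big)=O(\tau).\tag{3.5}$$

*Step 3: proof of (b).* Fix $u$, and let $x_u$ and $z_u$ be $u$-quantiles of $X$ and $\Xi$. On $\{U\le u<U'\}$ we have $2\tau Y'\ge z_u-x_u$. On $\{U'\le u<U\}$ we have $2\tau Y'\le z_u-x_u$. These events have equal probability, so

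$$\mathbb E[(1_{U'>u}-1_{U>u})g(V')]\ge0.$$

Write $\Delta f=f(U')-f(U)$ and $\Delta g=g(V')-g(V)$. Integrating against $f'(u)\,\mathrm du$ gives $\mathbb E[g(V')\Delta f]\ge0$, and likewise $\mathbb E[f(U')\Delta g]\ge0$. The increment of $\mathbb Ef(U)g(V)$ is the sum of these two terms minus $\mathbb E[\Delta f\Delta g]$. By (3.5), the last terms total $O(\tau)$.

*Step 4: proof of (c).* Take $f=f_I$, and use $\theta(k\tau,\cdot)$ in (3.4) for a fixed $\theta\in C_c^\infty(\mathbb R^2)$. Let $\chi$ be continuous with values in $[0,1]$, equal to $1$ within distance $\epsilon$ of $I$ and to $0$ beyond distance $2\epsilon$. For all $u,\tilde u$,

$$(1-\chi(u))\,|f(\tilde u)-f(u)|\le|\tilde u-u|^2/\epsilon.$$

Since $|w|\le1$ and $f\circ F_1$ is $M_1$-Lipschitz, it follows that

$$\mathbb E[w\Delta f]\le\|\chi(U)w\|_2\|\Delta f\|_2+\frac{\|U'-U\|_2^2}\epsilon,\qquad\|\Delta f\|_2\le2M_1\|\chi(U)\zeta\|_2+\frac{2\|\rho_1^k\|_\infty^2\|\zeta\|_4^2}\epsilon.$$

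Expanding the square, the increment of $\mathbb Ew^2$ is at most

$$16\tau M_1\|\chi(U)w\|_2\,\|\chi(U)(Y'-\theta(k\tau,X))\|_2,$$

plus the corresponding term for the second coordinate, plus remainders. For fixed $\epsilon$ and $\theta$, the remainders total $O(\tau)$ by (3.3), (3.5) and the fourth moment bound.

Since $\|Y'-Y\|_2=O(\sqrt\tau)$, Step 1 shows that the two norms converge boundedly as $\tau\to0$. Marking interpolants by $\tau$, we have from (2.1)

$$\|\rho_1^\tau-\rho_1\|_\infty\le\frac2h\|F_1^\tau-F_1\|_\infty+\sqrt h\,\big(\mathcal I(\rho_1^\tau)^{3/4}+\mathcal I(\rho_1)^{3/4}\big).$$

Letting $\tau\to0$ and then $h\to0$ gives $\rho_1^\tau\to\rho_1$ in $L^1_tL^\infty_x$. As $\rho_1$ is continuous for almost every time, $(M_1^\tau-M_1)_+\to0$ in $L^1_t$. We can therefore pass to the limit in the sum of the increments. Finally, let $\epsilon\to0$ and let $\theta\to\mathbb E[Y|X=\cdot\,]$ in $L^2(\rho_1\,\mathrm dt)$, using $M_1\in L^2_t$. $\square$

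**Remark.** Under Assumption 1, the min-max dynamics also have a minimizing movement. Choose $\Lambda_{k+1}=\Lambda_k+\beta\tau D(\rho^k)$. By (2.8), a subsequence of these weights converges. Step 1 and the HWI inequality [12] give $D(\rho^\tau)\to D(\rho)$ in $L^1_{\rm loc}$, so the limit satisfies (2.6).

### 3.2 Bounds on the Marginals

To close Lemma 3.1(c), we must bound $\sigma_i$ by a multiple of $\sqrt G$. This requires that the marginals do not develop gaps. Write $[Z]_K=\|(|Z|-K)_+\|_2$, so that $[Z+Z']_{K+K'}\le[Z]_K+[Z']_{K'}$.

**Lemma 3.2 (Comparison densities).** *Let Assumption 1 hold, let $K\ge1$, and let $\delta$ be the value of $[X-Y]_{2K}$ at time $0$. Every solution satisfies, for all $t$,*

$$[X-Y]_{4K}\le2\delta,\qquad\int_0^t\mathcal I(\rho_i)\,\mathrm ds\le3t.\tag{3.6}$$

*Moreover, for each $i$ and $t$ there is a probability density $q$ with $\|\rho_i(t)-q\|_{L^1}\le\delta\sqrt t$ such that*

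$$\Phi(x-K)\le\int_{-\infty}^xq\le\Phi(x+K)\quad(x\in\mathbb R),\qquad\Big|\log\frac{q(x)}{\gamma(x)}\Big|\le CKx\quad(x\ge K^3).\tag{3.7}$$

*Proof. Step 1: the drift is almost bounded.* Put $\xi=\Phi^{-1}(U)$ and $\xi'=\Phi^{-1}(V)$. We have

$$(\xi-\xi'-2K)_+^2=2\iint_{r>s+2K}1_{\{\xi>r,\ \xi'\le s\}}\,\mathrm dr\,\mathrm ds.$$

By Lemma 3.1(b), each event on the right has nonincreasing probability. The same holds with $\xi$ and $\xi'$ exchanged, so $[\xi-\xi']_{2K}\le\delta$ at all times.

The superposition principle [14, Theorem 2.5] represents a narrowly continuous solution of a Fokker–Planck equation, with coefficients integrable against that solution, as the marginals of a diffusion. Applied to (3.1), it gives a process with marginals $\rho_1(s)$ and

$$\mathrm d\hat X=(b_1(s,\hat X)-\Lambda\hat X)\,\mathrm ds+\sqrt{2\Lambda}\,\mathrm dB.\tag{3.8}$$

Let $Z$ solve (3.8) without $b_1$, with the same starting point and noise. Then $Z_s\sim\gamma$, and

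$$|\hat X_s-Z_s|\le\int_0^se^{-8(s-r)}|b_1(r,\hat X_r)|\,\mathrm dr.\tag{3.9}$$

Let $\kappa<\infty$ be the supremum over $[0,t]$ of $[X-\xi]_K$ and $[Y-\xi']_K$. Jensen's inequality gives

$$[b_i]_{8K}\le2[X-Y]_{4K}\le2(2\kappa+\delta).$$

Since $(X,\xi)$ is comonotone, (3.9) and Minkowski's inequality give $[X-\xi]_K\le[\hat X-Z]_K\le(2\kappa+\delta)/4$. The same holds for $Y$, so $\kappa\le\delta/2$. This proves the first bound in (3.6), and also $[b_i]_{8K}\le4\delta$.

The argument remains valid for $K=0$, when $\delta\le2$, so $\|b_i\|_{L^2(\rho_i)}\le8$. The relative Fisher information is $j=\mathcal I(\rho_i)+\int x^2\rho_i-2$. The chain rule gives

$$\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\rho_i\,|\,\gamma)\le-8j+8\sqrt j\le4-4j.$$

Since $\rho_i(0)=\gamma$, we get $\int_0^tj\le t$, and the second bound in (3.6) follows.

*Step 2: definition of $q$.* Let $\tilde X$ solve (3.8), started from $\gamma$, with $b_1$ truncated to $[-8K,8K]$. Let $q$ be its density at time $t$. Girsanov's theorem, with the usual localization, gives

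$$\mathrm{KL}(\rho_1(t)\,|\,q)\le\int_0^t\frac{[b_1]_{8K}^2}{4\Lambda}\,\mathrm ds\le\frac{\delta^2t}2.$$

Pinsker's inequality gives the $L^1$ bound. By (3.9), $\tilde X$ stays within distance $K$ of a process with marginals $\gamma$. This gives the first part of (3.7).

*Step 3: pointwise bounds.* In the time variable $s=\int\Lambda$, the process $\tilde X$ is an Ornstein–Uhlenbeck process with an extra drift bounded by $K$. Extend it to negative times as a stationary Ornstein–Uhlenbeck process. Fix $x\ge K^3$, set $h=K/x\le K^{-2}$, and relabel the last $h$ units of time as $[0,h]$.

On this interval, $e^s\tilde X_s$ is a Brownian motion run on the clock $e^{2s}-1$, with a measurable drift bounded by $K$. Since $K^2h\le1$, Aronson's two-sided Gaussian bounds [3] apply after scaling, with absolute constants. The transition density of $\tilde X$ over $[0,h]$ therefore satisfies

$$\frac1{C\sqrt h}\,e^{-C|e^hx-z|^2/h}\le p(z,x)\le\frac C{\sqrt h}\,e^{-|e^hx-z|^2/(Ch)}.$$

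Now $q(x)=\mathbb Ep(\tilde X_0,x)$, where $|\tilde X_0-Z|\le K$ for some $Z\sim\gamma$. Also $|e^hx-x|\le2K$ and $K^2/h=hx^2=Kx$. The event $\{x-1\le Z\le x\}$ has probability at least $\gamma(x)$, so $q(x)\ge\gamma(x)e^{-CKx}$. Using $\gamma(x+r)\le\gamma(x)e^{x|r|}$, we also get

$$q(x)\le\frac{C\gamma(x)}{\sqrt h}\int\exp\Big(x|r|-\frac{(|r|-3K)_+^2}{Ch}\Big)\mathrm dr\le\gamma(x)e^{CKx}.\qquad\square$$

### 3.3 Slow Convergence

For an integer $n$, take

$$I=[\Phi(n),\Phi(n+1)],\qquad K=(n/2)^{1/3}.$$

Let $G$ and $\delta$ be as above. Let $\mathcal S$ be the event that an endpoint of $I$ separates $U$ from $V$.

**Proposition 3.3 (Lifetime of a reversed interval).** *There are absolute constants $C_0,n_0$ with the following property. Let Assumption 1 hold, let $n\ge n_0$ and $N\ge n^3$, and suppose that at time $0$*

$$\delta\le e^{-N},\qquad\mathbb P(\mathcal S)\le e^{-N},\qquad G\le e^{-N}.\tag{3.10}$$

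*Then every solution satisfies*

$$\mathcal C(\rho(t))\ge\exp\big(-n^2/2-C_0n^{4/3}\big)\qquad\text{for }0\le t\le N\exp(-C_0n^{4/3}).$$

*Proof.* Throughout, $n$ is large and $t\le N$. Put $\ell=|I|=e^{-n^2/2+O(n)}$ and $\eta=\sqrt Ne^{-N}$. By (3.7), there is $A=\exp(Cn^{4/3})$ such that all comparison densities satisfy

$$\ell/A\le q\le A\ell\qquad\text{on }J=[n-K-1,\,n+K+2].$$

We have $\|\rho_i-q\|_{L^1}\le\eta$. The first part of (3.7) then shows that every $x$ with $F_i(x)\in I$ lies in $J$, at distance at least $1/2$ from its ends. Hence, for $u,\tilde u\in I$,

$$\frac{|u-\tilde u|-\eta}{A\ell}\le|Q_i(u)-Q_i(\tilde u)|\le\frac A\ell\big(|u-\tilde u|+\eta\big).\tag{3.11}$$

The last inequality in (2.1), with $h=\eta/\ell$, gives $M_i\le4A\ell+\eta\,\mathcal I(\rho_i)/(2\ell)$. By (3.6),

$$\int_0^t(M_1+M_2)\,\mathrm ds\le10A\ell t.\tag{3.12}$$

By Lemma 3.1(b), the probability that a given point separates $U$ from $V$ is nonincreasing. So $\mathbb P(\mathcal S)\le2e^{-N}$ at all times.

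Write $u^*=u_-+u_+-u$ for the reflection of $I$, and set $R=(Y-Q_2(U^*))1_{U\in I}$. If both ranks lie in $I$, then $w=V-U^*$, and (3.11) gives $|R|\le A(|w|+\eta)/\ell$. If only $U$ lies in $I$, then $\mathcal S$ occurs and $|R|\le|X-Y|+|J|$. Using (3.6),

$$\sigma_1\le\|R\|_2\le\frac A\ell(\sqrt G+\eta)+2\delta+(6K+3)\sqrt{\mathbb P(\mathcal S)}\le\frac A\ell\big(\sqrt G+e^{-N/3}\big).\tag{3.13}$$

The same bound holds for $\sigma_2$.

When neither rank lies in $I$, we have $w=0$ on $\mathcal S$ and $w^2=\ell^2$ off $\mathcal S$. Therefore

$$G-\mathbb P(\mathcal S)\le\mathbb Ew^2-\ell^2(1-\ell)\le G.$$

Set $\tilde G=G+e^{-2N/3}$. Lemma 3.1(c) and (3.13) give

$$\tilde G(t)\le4e^{-2N/3}+\frac{32A}\ell\int_0^t(M_1+M_2)\tilde G\,\mathrm ds.$$

By Grönwall's inequality and (3.12), $\tilde G(t)\le4\exp(-2N/3+320A^2t)$. For $t\le N/(2000A^2)$, this yields $G\le4e^{-N/2}$ and $\|R\|_2\le3Ae^{-N/4}/\ell$.

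Finally, on $\{U\in I\}$ we have $X-Y=\phi(U)-R$, where $\phi(u)=Q_1(u)-Q_2(u^*)$. By (3.11), $\phi(u+\ell/2)-\phi(u)\ge1/(4A)$ on the left half of $I$. Hence $\int_I\phi^2\ge\ell/(64A^2)$, and

$$\|X-Y\|_2\ge\frac{\sqrt\ell}{8A}-\|R\|_2\ge\frac{\sqrt\ell}{16A}.\qquad\square$$

Next we arrange (3.10) on all distant intervals at once. The smoothing below is a version of the block approximation in [5].

**Lemma 3.4 (Initial couplings).** *Let $(N_n)_{n\ge1}$ be nondecreasing with $N_n\ge n^3$, and let $m_0\ge2$ be an integer. There is $\rho^0\in\Gamma(\gamma,\gamma)$, with a smooth strictly positive density, that satisfies (3.10) with $N=N_n$ for all large $n$. Its density obeys*

$$\frac{\rho^0(x,y)}{\gamma(x)\gamma(y)}\le\begin{cases}1/\gamma([-m_0,m_0])&\text{if }|x|\le m_0-1,\\ \exp(3N_{n+3})&\text{if }n\le|x|\le n+1.\end{cases}\tag{3.14}$$

*Proof.* Let $T$ map each interval $(j,j+1)$, $j\in\mathbb Z$, decreasingly onto itself while preserving $\gamma$. Define couplings of $\gamma$ with itself by

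$$\pi^{(m)}=\frac{(\gamma\otimes\gamma)|_{[-m,m]^2}}{\gamma([-m,m])}+(\mathrm{id},T)_\#\big(\gamma|_{\{|x|>m\}}\big),\qquad\pi=\sum_{m\ge m_0}\epsilon_m\pi^{(m)}.$$

Here $\epsilon_m=2^{-m}(2m+1)^{-2}\exp(-2N_{2(m+1)^3})$ for $m>m_0$, and $\epsilon_{m_0}$ makes the weights sum to one. The coupling $\pi$ has full support.

Choose a smooth odd function $\psi$ with

$$e^{2N_{n+1}}\le\psi'(x)\le e^{2N_{n+2}}\qquad\text{for }n\le|x|\le n+1,\ n\ge0.$$

Choose a smooth $\chi\ge0$, supported in $[-1,1]$, with $\sum_{i\in\mathbb Z}\chi(\cdot-i)=1$. Put $\chi_i=\chi(\psi-i)$, which is supported in the *cell* $\psi^{-1}([i-1,i+1])$. All cells have length at most $1/2$. Those meeting $[n,n+1]$, $n\ge1$, have length at most $2e^{-2N_n}$. Define

$$p_i=\int\chi_i\,\mathrm d\gamma,\qquad\pi_{ij}=\iint\chi_i(x)\chi_j(y)\,\mathrm d\pi,\qquad\rho^0(x,y)=\gamma(x)\gamma(y)\sum_{i,j}\frac{\pi_{ij}}{p_ip_j}\chi_i(x)\chi_j(y).$$

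The sum is locally finite and every $\pi_{ij}$ is positive, so $\rho^0$ is smooth and positive. Its marginals are $\gamma$, because $\sum_j\pi_{ij}=p_i$ and $\sum_i\pi_{ij}=p_j$.

If cell $i$ lies in $[-m_0,m_0]$, then $\pi_{ij}\le p_ip_j/\gamma([-m_0,m_0])$. This gives the first bound in (3.14). For the second, use $\pi_{ij}\le p_j$. Since $\int\chi=1$, a cell meeting $\{n\le|x|\le n+1\}$ has $p_i\ge\min\gamma/\max\psi'\ge e^{-3N_{n+3}}$, with the extrema taken over the cell.

To check (3.10), we sample $\rho^0$ in stages. Choose $m$ with probability $\epsilon_m$ and draw $(X^\circ,Y^\circ)\sim\pi^{(m)}$. Then choose $(i,j)$ with probability $\chi_i(X^\circ)\chi_j(Y^\circ)$. Finally, draw $X\sim\chi_i\gamma/p_i$ and $Y\sim\chi_j\gamma/p_j$ independently. Each coordinate moves within one cell, so $|X-Y|\le2m+1$.

Let $n$ be so large that $K-1\ge m_0$. If $m>K-1$, then $2(m+1)^3>n$. Hence

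$$\delta^2\le\sum_{m>K-1}(2m+1)^2\epsilon_m\le e^{-2N_n}.$$

Outside an event of probability at most $17e^{-2N_n}$, we have $m\le n$, and both $X^\circ$ and $Y^\circ$ are farther than $2e^{-2N_n}$ from $\{n,n+1\}$. In that case $X^\circ,Y^\circ,X,Y$ lie in the same component of $\mathbb R\setminus\{n,n+1\}$, so $\mathcal S$ does not occur. If this component is $(n,n+1)$, then $Y^\circ=T(X^\circ)$ and $|w|\le4e^{-2N_n}$. The bounds on $\mathbb P(\mathcal S)$ and $G$ follow for large $n$. $\square$

**Theorem 3.5 (Slow convergence).** *Let $d=1$ and $\mu=\nu=\gamma$. Let $\varepsilon>0$, and let $r(t)\to0$ as $t\to\infty$.*

*(a) There are a coupling $\rho^0\in\Gamma(\gamma,\gamma)$, with smooth strictly positive density and $\|\rho^0-\gamma\otimes\gamma\|_{L^1}\le\varepsilon$, and a time $t_0$ with the following property. For every schedule with $\Lambda(0)\ge8$, every solution starting from $\rho^0$ satisfies*

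$$\mathcal C(\rho(t))\ge r(t)\qquad\text{for all }t\ge t_0.$$

*(b) There is an absolute constant $C_1$ such that, for $r(t)=t^{-1}\exp(-C_1(\log t)^{2/3})$, one can also require $\mathrm{KL}(\rho^0\,|\,\gamma\otimes\gamma)\le\varepsilon$.*

*Proof.* Take $\rho^0$ from Lemma 3.4. The first bound in (3.14) shows that $\rho^0\to\gamma\otimes\gamma$ in $L^1$ as $m_0\to\infty$. By Proposition 3.3, for all large $n$,

$$\mathcal C(\rho(t))\ge r_n:=e^{-n^2/2-C_0n^{4/3}}\qquad\text{whenever }t\le T_n:=N_ne^{-C_0n^{4/3}}.$$

For (a), choose $t_n\uparrow\infty$ such that $r\le r_n$ on $[t_n,\infty)$. Then choose $N_n$ so large that $T_n\ge t_{n+1}$. The claim holds on $[t_n,t_{n+1}]$ for all large $n$.

For (b), take $N_n=\max\{n^3,e^{n^2/2-5n}\}$. By (3.14),

$$\mathrm{KL}(\rho^0\,|\,\gamma\otimes\gamma)\le-\log\gamma([-m_0,m_0])+3\sum_{n\ge m_0-1}e^{-n^2/2}N_{n+3}.$$

The summands are $O(e^{-2n})$, so the right side is at most $\varepsilon$ for large $m_0$. Given a large $t$, let $n$ be the least index with $T_n\ge t$. From $T_{n-1}<t$ we get $n^2/2\le\log t+O(n^{4/3})$. Hence $n=O(\sqrt{\log t})$ and $r_n\ge t^{-1}\exp(-C_1(\log t)^{2/3})$. $\square$

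**Remark.** The lower bound is not special to the case where the OT map is the identity. For Gaussian inputs of equal variance $\sigma^2$, both $E$ and $\mathcal W^2$ split into a term for the means and a term for the centered laws. After scaling, the centered law solves the problem above with weight $\Lambda/\sigma^2$. So the lower bounds on $\mathcal W(\rho(t),\rho^*)^2$ hold for any two such Gaussians when $\Lambda(0)\ge8\sigma^2$.

### 3.4 A Matching Upper Bound

Geodesics between comonotone plans do project to geodesics between their marginals. We therefore write $\rho^0$ as a mixture of comonotone plans and show that the scheme preserves this decomposition. We then apply the flow interchange method of Matthes, McCann and Savaré [11] to the components. A different decomposition into fibers, indexed by the second coordinate, is used in [4].

**Theorem 3.6 (Convergence from finite entropy).** *Let Assumption 2 hold with $d=1$, and put $L=(H_0+\log8)/\lambda$. For every schedule, every minimizing movement satisfies*

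$$\int_0^\infty E(\rho(t),\Lambda(t))\,\mathrm dt\le L,\qquad E(\rho(t),\Lambda(t))\le\frac{L\,\Lambda(t)}{\int_0^t\Lambda(s)\,\mathrm ds}.$$

*In particular, $E\le L/t$ for a constant schedule. Under (2.6), $\Lambda$ is bounded and $E=O(1/t)$.*

*Proof.* Glue optimal couplings of consecutive iterates to obtain random variables $(X_k,Y_k)\sim\rho^k$. Let $\omega=X_0-Y_0$, and let $m_k$ and $n_k$ be the conditional laws of $X_k$ and $Y_k$ given $\omega$. Define

$$\mathcal F_k=\mathbb E\big[\mathrm{KL}(m_k\,|\,\mu)+\mathrm{KL}(n_k\,|\,\mu)\big]\ge0.$$

*Step 1: the initial value.* Translate so that $\mu$ has its mode at $0$. If $|x|\ge|y|$, then $|x|\ge|x-y|/2$, and log-concavity gives $\sqrt{\mu(x)\mu(y)}\le\sqrt{\mu(x)\mu(0)}\le\mu(x/2)$. Therefore, for all $x,y$,

$$\sqrt{\mu(x)\mu(y)}\le\phi(x-y),\qquad\phi(z):=\mu(z/4)+\mu(-z/4),\qquad\int\phi=8.$$

Let $g$ be the density of $\omega$. Both conditional densities, evaluated at the sample, equal $\rho^0(X_0,Y_0)/g(\omega)$. By Jensen's inequality,

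$$\mathcal F_0=2H_0+2\,\mathbb E\log\frac{\sqrt{\mu(X_0)\mu(Y_0)}}{g(\omega)}\le2(H_0+\log8)=2\lambda L.$$

*Step 2: the components stay comonotone.* Given $\omega$, the pair $(X_0,Y_0)$ is comonotone. Suppose that the same is true of $(X_k,Y_k)$. For laws $m,n$ depending measurably on $\omega$, set

$$\mathcal J(m,n)=\mathbb E\Big[\mathcal W(m,n)^2+\frac{\mathcal W(m,m_k)^2+\mathcal W(n,n_k)^2}{2\tau}\Big]+\Lambda_{k+1}\big(\mathrm{KL}(\mathbb Em\,|\,\mu)+\mathrm{KL}(\mathbb En\,|\,\mu)\big).$$

Evaluate the quantile functions of $m,n,m_k,n_k$ at one uniform variable independent of $\omega$. This produces a competitor in (2.7), together with a coupling to $\rho^k$, of total cost $\mathcal J(m,n)$. So $\mathcal J$ is never below the minimum in (2.7).

Conversely, each Wasserstein distance in $\mathcal J(m_{k+1},n_{k+1})$ is at most the conditional $L^2$ distance between the corresponding random variables. So $\mathcal J(m_{k+1},n_{k+1})$ is at most that minimum. It follows that $(m_{k+1},n_{k+1})$ minimizes $\mathcal J$, and that

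$$\mathbb E\,\mathcal W(m_{k+1},n_{k+1})^2=\mathbb E|X_{k+1}-Y_{k+1}|^2.$$

In particular, $(X_{k+1},Y_{k+1})$ is comonotone given $\omega$.

*Step 3: flow interchange.* Compare this minimizer with $(S_sm_{k+1},S_sn_{k+1})$. The semigroup commutes with averaging over $\omega$, so (2.2) and (2.3) give

$$(1-e^{-2\lambda s})E(\rho^{k+1},\Lambda_{k+1})\le\frac s\tau\Big(\mathcal F_k-\mathbb E\big[\mathrm{KL}(S_sm_{k+1}\,|\,\mu)+\mathrm{KL}(S_sn_{k+1}\,|\,\mu)\big]\Big).$$

Divide by $s$ and let $s\downarrow0$. Lower semicontinuity and Fatou's lemma yield

$$2\lambda\tau E(\rho^{k+1},\Lambda_{k+1})\le\mathcal F_k-\mathcal F_{k+1}.$$

Thus $\sum_{k\ge1}\tau E(\rho^k,\Lambda_k)\le L$. By (2.8), $E(\rho^k,\Lambda_k)/\Lambda_k$ is nonincreasing, so $E(\rho^k,\Lambda_k)\sum_{j=1}^k\tau\Lambda_j\le L\Lambda_k$. Both estimates pass to the limit by lower semicontinuity.

Under (2.6) we have $\Lambda\dot\Lambda\le\beta E$, and hence $\Lambda(t)^2\le\Lambda(0)^2+2\beta L$. $\square$

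### 3.5 The Fastest Possible Rate

Theorem 3.5 concerns specially chosen initial data. The next bound limits the rate for every initial datum of finite entropy.

**Theorem 3.7 (Speed limit).** *Let Assumption 2 hold, in any dimension $d$. For every schedule, every minimizing movement satisfies*

$$\mathcal C(\rho(t))\ge\frac d{2\pi e}\big(\|\mu\|_\infty e^{H_0}\big)^{-2/d}\,e^{-8t}.$$

*Proof.* Write $H=\mathrm{KL}(\cdot\,|\,\mu\otimes\mu)$. Starting from $\rho^{k+1}$, run independent Langevin diffusions in the two coordinates for time $s$, and call the resulting law $\tilde\rho_s$. By (2.2), $D(\tilde\rho_s)\le D(\rho^{k+1})$. By Itô's formula and monotonicity of $\nabla P$, we have $\mathcal C(\tilde\rho_s)\le\mathcal C(\rho^{k+1})+4ds$.

Testing (2.7) with $\tilde\rho_s$ and applying (2.3) for $\mu\otimes\mu$ gives $H(\tilde\rho_s)\le H(\rho^k)+4d\tau$. Let $s\downarrow0$, sum over $k$, and let $\tau\to0$. We obtain $H(\rho(t))\le H_0+4dt$.

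Let $h$ denote differential entropy. By the chain rule and the maximum entropy property of Gaussians,

$$H(\rho)+\log\|\mu\|_\infty\ge-h(Y|X)\ge-h(Y-X)\ge-\frac d2\log\frac{2\pi e\,\mathcal C(\rho)}d.$$

Combining the two estimates proves the claim. $\square$

## 4 Gaussian Example

Let $d=1$ and $\mu=\nu=\gamma$. For independent standard Gaussians $Z_1,Z_2$ and $p,q>0$, let $\rho_{p,q}$ be the law of $(pZ_1+qZ_2,\,pZ_1-qZ_2)/\sqrt2$. On this family, $\mathcal W$ is the Euclidean distance in $(p,q)$, line segments are geodesics, and

$$E(\rho_{p,q},\Lambda)=2q^2+\Lambda(v-1-\log v),\qquad v=\frac{p^2+q^2}2.$$

**Failure of Displacement Convexity.** We have $\partial_q^2E=4+\Lambda(1-1/v+q^2/v^2)$. Along $q=p^2$, this tends to $-\infty$ as $p\to0$. So for every $\Lambda>0$, the energy is not displacement convex with any constant, even a negative one. This contradicts [7, Lemma 3.1 and Theorem 3.2], and gives a negative answer to the convexity question in [10, Remark 1].

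**Attaining the Speed Limit.** Fix $\Lambda\ge8$ and start from $\gamma\otimes\gamma=\rho_{1,1}$. A classical solution of (2.5) is given by

$$\dot p=-\Lambda(1-1/v)p,\qquad\dot q=-4q-\Lambda(1-1/v)q.$$

It is also a minimizing movement. To see this, replace any competitor in (2.7) by the member of the family with the same values of $\mathbb E(X\pm Y)^2$. This preserves $\mathcal C$ and increases neither $D$ nor the distance to the previous iterate. The scheme can thus be run as the implicit Euler method for the system above.

Now $q=e^{-4t}p$ and $\dot v=2\Lambda(1-v)-4q^2$. Hence $0\le1-v=O(e^{-8t})$ and $E\sim4e^{-8t}$. The exponent in Theorem 3.7 is therefore attained.

The independent coupling thus reaches the best possible rate. By Theorems 3.5 and 3.6, there are smooth positive couplings, arbitrarily close to it in relative entropy, whose minimizing movements have energy exactly $t^{-1+o(1)}$. We do not know whether the $O(1/t)$ bound extends to general unequal log-concave marginals or to higher dimensions.
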